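\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Rl}{\mathsf{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Rul}{\mathscr{R}^{\mathrm{ul}}}
\newcommand{\Rdl}{\mathscr{R}^{\mathrm{dl}}}
\allowdisplaybreaks

\title{On Multi-Pair Two-Way Relay Channels with an Intermittent Relay and Asymmetric Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several pairs of users exchange messages through a shared Gaussian relay, which each pair can access only intermittently. The activity states are i.i.d.\ over time. Lin and Wang approximated the capacity region for two pairs, assuming equal gains and equal rates within each pair, and independent, identically distributed activities of the two pairs. We remove all of these symmetry assumptions and also treat more pairs. For two pairs with delayed state information at the relay, we characterize the four-dimensional capacity region to within $2.6$ bits per user, for all gains and every joint activity law. With instantaneous state information at the relay, we do the same for any number $K$ of pairs, to within $2.14$ bits. For three pairs with delayed state information and independent, identically distributed activities, we characterize the region of rates that are equal within each pair to within $3.19$ bits, for all gains. This result extends, with the same gap, to $K$ pairs whose $K-2$ weakest have the same downlink strength. The outer bounds allow the end users to adapt to their received signals.
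\end{abstract}

\section{Introduction}
A relay shared by several pairs of users is not necessarily at the disposal of each pair at all times. Access may be decided by a third party, and the terminals may learn who was connected only afterwards. Even such late information is useful, because a signal that reached the wrong pair can serve as side information later. How useful it is depends on the strength of the links over which the signal was overheard.

Lin and Wang \cite{LW} modelled this situation as a two-pair two-way relay channel with an intermittently available relay. Their main theorem approximates the capacity region by the intersection of an uplink region and a downlink region. It assumes that partners have the same signal-to-noise ratios (SNRs) and the same rate, and that the two pairs are active independently with the same probability. Under these assumptions the downlink is a broadcast channel with only two receivers.

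In this paper we prove bounded-gap theorems without this reduction. For two pairs we determine all four rates, for arbitrary gains and an arbitrary joint activity law, under every combination of delayed and instantaneous state information. If the relay has instantaneous state information, the same holds for any number of pairs. If it has delayed state information and the pairs are active independently with a common probability, we obtain a closed formula for three pairs with arbitrary gains and equal rates within each pair. The formula also covers $K$ pairs when the $K-2$ weakest have the same downlink strength, the strength of a pair being that of its weaker user. None of the gaps depends on $K$, on the gains, or on the activity law.

The main work concerns the downlink with delayed state information. For two pairs, we find one allocation of signal levels that serves all four two-receiver subchannels at once. For three or more pairs, separate coding on the signal levels loses an unbounded amount. We mix fresh bits of the two strongest pairs on levels that the others cannot hear, and resolve the mixture on the levels that all pairs hear. The matching converse averages genie-aided bounds over a random order of the receivers, chosen according to the rate tuple.

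{\bf Related work}:
For a relay that is always available, the deterministic multi-pair channel was solved in \cite{AKSH}, and constant-gap results for two Gaussian pairs are in \cite{Sezgin,Yuan}. Lin and Wang later studied intermittent Gaussian broadcast channels with two receivers \cite{LW18}. The erasure broadcast channel with feedback was solved for two receivers in \cite{GT}, and for three receivers or independent identical receivers in \cite{Wang,GGT}; see also \cite{MAT,HYP}. Multiple-input erasure channels with two receivers were solved in \cite{WH}. For parallel and layered erasure channels with more receivers, \cite{Geng,LTD} give outer bounds that treat each order of the receivers separately. The extensions to more than two users and to Gaussian noise are listed as future work in \cite{LTD}. The techniques that we borrow are credited where they are used.

\section{Problem Formulation}
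\subsection{Channel Model}
There are $K$ pairs of end users and one relay $\Rl$, all full duplex. User $u$ has a message $W_u$ of rate $R_u$ for its partner $\bar u$. The messages are independent and uniform. We call $r_u:=R_{\bar u}$ the \emph{demand} of $u$.

The state $S[t]=(S_1[t],\dots,S_K[t])\in\{0,1\}^K$ is i.i.d.\ over time. Its components have an arbitrary joint law, with $p_k:=\Pr(S_k=1)>0$. For a user $u$ in pair $k$ we write $S_u=S_k$ and $p_u=p_k$. The received signals are
\[
Y_u[t]=h_{u\Rl}S_u[t]X_\Rl[t]+Z_u[t],\qquad
Y_\Rl[t]=\sum_u h_{\Rl u}S_u[t]X_u[t]+Z_\Rl[t].
\]
The noises are independent $\mathcal{CN}(0,1)$ and i.i.d.\ over time. Each terminal has expected power at most one, averaged over the blocklength $N$. The uplink and downlink SNRs are $g_u:=|h_{\Rl u}|^2$ and $\gamma_u:=|h_{u\Rl}|^2$.

\subsection{Activity State Information}
With \emph{delayed} state information, $X_u[t]$ is a function of $(W_u,Y_u^{t-1},S^{t-1})$, and $X_\Rl[t]$ is a function of $(Y_\Rl^{t-1},S^{t-1})$. With \emph{instantaneous} state information, $S^{t-1}$ is replaced by $S^t$. The end users and the relay may have different types of information. User $u$ decodes $W_{\bar u}$ from $(W_u,Y_u^N,S^N)$. The capacity region $\mathscr C$ is the closure of the set of tuples $\bR=(R_u)$ achievable with vanishing average error probability.

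\section{Main Results}
{\it Notations}:
\begin{itemize}
\item Logarithms are to base 2, and $\C(x):=\log(1+x)$. The \emph{level} of user $u$ is $n_u:=\C(\gamma_u)$.
\item The tuple $\bR\ominus\delta$ has components $(R_u-\delta)^+$.
\item A \emph{selection} is a set of users containing at most one user of each pair.
\end{itemize}

\noindent{\bf Uplink Rate Region}: Let $\Rul$ consist of all $\bR\ge0$ such that
\begin{equation}\label{eq:ul}
\sum_{u\in\U}R_u\le \E\,\C\Big(\sum_{u\in\U}S_ug_u\Big)\quad\text{for every selection }\U.
\end{equation}

\noindent{\bf Downlink Rate Regions}: We define a set $\Rdl$ of tuples $\bR\ge0$ in three cases.

\emph{Case (a): instantaneous information at the relay, any $K$, any state law.} The constraints are
\begin{equation}\label{eq:a}
\sum_{u\in\U}r_u\le \E\max_{u\in\U}S_un_u\quad\text{for every nonempty selection }\U.
\end{equation}

\emph{Case (b): delayed information at the relay, $K=2$, any state law.} Let $p_\cup:=\Pr(S_1+S_2\ge1)$. For all users $u,v$ in different pairs, the constraints are
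\begin{equation}\label{eq:b}
r_u\le p_un_u,\qquad \frac{p_\cup}{p_u}\,r_u+r_v\le p_\cup n_u+p_v(n_v-n_u)^+.
\end{equation}

\emph{Case (c): delayed information at the relay, $K\ge3$, and $S_1,\dots,S_K$ independent Bernoulli $p$.} For pair $k$, let $n_k$ be the smaller of its two levels and $r_k$ the larger of its two demands. We assume that the pairs can be numbered so that
\begin{equation}\label{eq:levels}
n_1\ge n_2\ge n_3=\dots=n_K .
\end{equation}
For $K=3$ this is no restriction. Put
\[
\nu_0:=n_3,\quad \nu_2:=n_2-n_3,\quad \nu_1:=n_1-n_2,
\]
\[
q:=1-p,\quad P_s:=1-q^s,\quad a_s:=1/P_s,\quad \tau_j:=a_1+\dots+a_j,
\]
with $P_0=\tau_0=0$. The \emph{reduced demands} are $x_1:=(r_1-p\nu_1)^+$ and $x_k:=r_k$ for $k\ge2$. For $h\ge0$, let
\[
i(h):=\#\{k\le2:x_k>h\},\qquad j(h):=\#\{k\ge3:x_k>h\}.
\]
Define
\[
F_\lambda(i,j):=\tau_j+\sum_{s=1}^{i}\min\{a_{j+s},\lambda a_s\},\qquad
\Psi_\lambda(r):=\int_0^\infty F_\lambda\big(i(h),j(h)\big)\,dh .
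\]
The constraints are
\begin{equation}\label{eq:c}
\Psi_\lambda(r)\le\nu_0+\lambda\nu_2\quad\text{for all }\lambda\in[0,1].
\end{equation}
The integral is a finite sum. By piecewise linearity in $\lambda$, it suffices to check $\lambda=0$ and $\lambda=P_s/P_{s+j}$ for $s\in\{1,2\}$ and $0\le j\le K-2$.

Call $\bR$ \emph{ordered} if each pair $k$ contains a user that has both level $n_k$ and demand $r_k$. Every tuple with equal rates within each pair is ordered, whatever the gains. If partners have equal downlink SNRs, every tuple is ordered.

\begin{theorem}[Capacity Region to within a Bounded Gap]\label{thm:main}
Consider any of the cases (a), (b), (c), with either type of state information at the end users. Let $\delta$ be $0.54$, $1$, $\log 3$, respectively. Then
\begin{align}
\bR\in\Rul\cap\Rdl&\ \Longrightarrow\ \bR\ominus1.6\in\mathscr C,\label{eq:inner}\\
\bR\in\mathscr C&\ \Longrightarrow\ \bR\ominus\delta\in\Rul\cap\Rdl,\label{eq:outer}
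\end{align}
where in case (c) the tuple in \eqref{eq:outer} is assumed to be ordered. The gap per user is therefore at most $2.14$ bits in case (a), $2.6$ bits in case (b), and $3.19$ bits for ordered tuples in case (c).
\end{theorem}

\begin{IEEEproof}
The outer bound \eqref{eq:outer} is proved in the Appendix.

For \eqref{eq:inner}, we use blocks of length $L$ and messages of rates $\bR\ominus1.6$. By Proposition~\ref{prop:ul}, the relay can compute in one block a \emph{label} $\Sigma_k$ for each pair. This is a function of the two messages of the pair which, together with either message, determines the other. By Propositions~\ref{prop:band} and~\ref{prop:gauss}, a relay that knows the labels can let every user decode in one block.

The end users' encoders ignore their received signals, so the downlink for one block can run during the uplink for the next. For a fixed number of blocks, the error probability tends to zero as $L\to\infty$. The rate lost to the one additional block vanishes as the number of blocks grows.

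In both constructions, the energy of a terminal in a block exceeds $(1+\epsilon)L$ with vanishing probability. We let a terminal fall silent rather than exceed this amount, and append $\lceil\epsilon L\rceil$ idle slots to each block. The power constraints then hold for every realization of the random code. We fix a good realization and let $\epsilon\to0$.
\end{IEEEproof}

{\bf Remark 1}: In the symmetric setting, \eqref{eq:b} reduces to the delayed downlink region of \cite{LW}. The gap stated there is one bit, and we do not claim a smaller constant for that setting. However, the downlink outer bounds of \cite{LW} cannot be used as they stand. The proof for delayed information changes the joint law of the receivers' noises. This is not justified when the users can feed their outputs back over the uplink (compare \cite{OL}). The bound for instantaneous information contains $R_1\le p\,\C(\gamma_1/(p(2-p)))$. With a strong uplink, the rate $p\,\C(\gamma_1/p)$ is achieved by serving pair 1 alone, and this is larger when $p<1$. We therefore prove all outer bounds afresh.

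{\bf Remark 2}: Take $K=3$, $p=1/2$ and $(\nu_0,\nu_2,\nu_1)=(10t/3,\,4t/3,\,0)$. The demands $(t,t,t)$ satisfy \eqref{eq:c}, because $F_\lambda(2,1)\le a_1+a_2+\lambda a_2$. Suppose instead that the bands of Section~\ref{sec:bands} are coded separately. By symmetry and the single-band bound of \cite{Wang,GGT}, a common demand $r$ then satisfies $a_1r+(a_2+a_3)(r-0.4t)\le10t/3$, so $r<0.97t$. The loss grows without bound with the SNRs.

{\bf Remark 3}: With delayed information at the relay and $K\ge3$, the theorem leaves open general state laws, tuples that are not ordered, and (for $K\ge4$) levels that violate \eqref{eq:levels}.

\section{Proof of the Inner Bound for the Uplink}
We begin with a rate-splitting lemma that is also used for the downlink. In pair $k$, designate one user $u_k^-$ as weak and the other user $u_k^+$ as strong. Introduce a common stream $c_k$ and an extra stream $e_k$, and put
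\[
\T(u_k^-):=\{c_k\},\qquad\T(u_k^+):=\{c_k,e_k\},\qquad\T(\U):=\bigcup_{u\in\U}\T(u).
\]
Let $f$ be a function on sets of streams with $f(\emptyset)=0$. Each order $\sigma_1,\dots,\sigma_{2K}$ of the streams defines a \emph{greedy vector} by
\[
\rho_{\sigma_l}:=f(\{\sigma_1,\dots,\sigma_l\})-f(\{\sigma_1,\dots,\sigma_{l-1}\}).
\]

\begin{lemma}\label{lem:split}
Suppose that $\sum_{u\in\U}y_u\le f(\T(\U))$ for every selection $\U$. Then some convex combination $\rho$ of greedy vectors satisfies $\sum_{\sigma\in\T(u)}\rho_\sigma\ge y_u$ for all $u$.
\end{lemma}
\begin{IEEEproof}
By the separating hyperplane theorem, it suffices to find, for each $(\mu_u)\ge0$, a greedy vector with $\sum_u\mu_u\sum_{\sigma\in\T(u)}\rho_\sigma\ge\sum_u\mu_uy_u$. Give $c_k$ the weight $\mu_{u_k^-}+\mu_{u_k^+}$ and $e_k$ the weight $\mu_{u_k^+}$, and order the streams by decreasing weight. For $\theta\ge0$, the streams of weight above $\theta$ form the set $\T(\U_\theta)$ for a selection $\U_\theta$. User $u$ belongs to $\U_\theta$ for $\theta$ in an interval of length $\mu_u$. Hence
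\[
\sum_u\mu_u\sum_{\sigma\in\T(u)}\rho_\sigma=\int_0^\infty f(\T(\U_\theta))\,d\theta\ge\int_0^\infty\sum_{u\in\U_\theta}y_u\,d\theta=\sum_u\mu_uy_u .
\]
\end{IEEEproof}

\begin{proposition}\label{prop:ul}
Let $\bR\in\Rul$. There are uplink codes of rates $\bR\ominus1.6$, whose encoders use neither states nor received signals, with which the relay computes labels $\Sigma_1,\dots,\Sigma_K$ with vanishing error probability. After a vanishing fraction of each message set is declared void, $\Sigma_k$ is injective in each of its two arguments.
\end{proposition}

The split into aligned and extra streams follows \cite{Sezgin}. The relay uses successive compute-and-forward \cite{NG,Nazer}, at the rates familiar from \cite{Lim}. We derive these rates by combining the ideas of \cite{KM} and \cite{YAG}.

\begin{IEEEproof}
\emph{Rate allocation.} Let $g_k^-\le g_k^+$ be the uplink SNRs of pair $k$, and designate the weak and strong users accordingly. Both users send a signal on stream $c_k$, rotated and scaled to arrive with zero phase and power $g_k^-$. The strong user adds stream $e_k$, which arrives with power $g_k^+-g_k^-$. The total received powers of the streams are $\pi_{c_k}=2g_k^-$ and $\pi_{e_k}=g_k^+-g_k^-$. Let
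\[
f(\mathcal A):=\E\,\C\Big(\sum_{\sigma\in\mathcal A}S_\sigma\pi_\sigma\Big),
\]
where $S_\sigma$ is the state of the pair that owns $\sigma$. Then $f(\T(\U))$ is at least the right side of \eqref{eq:ul}, so Lemma~\ref{lem:split} applies to $\bR$.

We show that, for each greedy vector $\rho$, each sender of $c_k$ can use any rate up to $(\rho_{c_k}-1.3)^+$, and the sender of $e_k$ any rate up to $(\rho_{e_k}-0.3)^+$. Time sharing and the convexity of $(\cdot)^+$ then give the rates $\bR\ominus1.6$. A stream whose rate bound is zero stays silent.

\emph{Input law.} Each signal is a centered and scaled copy of a symbol $U$ whose real and imaginary parts are independent $\mathrm{Binomial}(b,1/2)$. Let $V_\sigma$ be the sum of the one or two symbols $U$ of stream $\sigma$. The relay decodes the sequences $V_\sigma^L$ in the reverse of the greedy order. Write $V_{>\sigma}$ for the symbols decoded before $V_\sigma$, and put $\eta_\sigma:=H(V_\sigma|Y_\Rl,S,V_{>\sigma})$. Then
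\[
H(U)-\eta_\sigma=I(V_\sigma;Y_\Rl|S,V_{>\sigma})-\big(H(V_\sigma)-H(U)\big).
\]
Let $b\to\infty$. By the central limit theorem and the lower semicontinuity of mutual information, the limit inferior of the first term is at least $\rho_\sigma$. The entropy of $\mathrm{Binomial}(b,1/2)$ is $\frac12\log(\pi eb/2)+o(1)$. So $H(V_\sigma)-H(U)$ tends to $1$ for a common stream, and it is $0$ for an extra stream. Fix $b$ and $\epsilon>0$ so that every required rate on a non-silent stream is below $H(U)-\eta_\sigma-2\epsilon$.

\emph{Code.} Work in a prime field with more than $2b$ elements, and first let all sequences $U^L$ be independent and i.i.d. Draw a uniformly random linear map $G_\sigma$ of output rate $\eta_\sigma+\epsilon$ for each stream, and publish the syndrome $G_\sigma U^L$ of each of its senders. Define the sender's message on this stream as $G'U^L$, where $G'$ is a further independent random linear map with the required output rate.

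By linearity the relay knows $G_\sigma V_\sigma^L$. By the Slepian--Wolf theorem for random linear maps, it decodes all the $V_\sigma^L$ in turn with vanishing error probability. The rates of a syndrome and a message add up to less than $H(U)$. By the leftover hash lemma, the syndromes and messages are therefore, in total variation, asymptotically uniform and independent of each other and of the maps.

Now reverse the construction. Draw the syndromes uniformly. For each message value, draw a codeword from the conditional law of $U^L$ given the syndrome and that value. If no such sequence exists, declare the value void. With uniform messages, the joint law of the maps, syndromes, messages and transmitted sequences changes by $o(1)$ in total variation. So the relay still succeeds, and void values have vanishing probability.

Let $\Sigma_k$ be the list of the sequences $V_{c_k}^L$ and $V_{e_k}^L$ over all time-sharing segments. A user who knows $\Sigma_k$ subtracts its own codewords and applies its partner's maps $G'$. This recovers the partner's message and proves the injectivity.
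\end{IEEEproof}

\section{Proof of the Inner Bound for the Downlink}
We first construct codes for a binary-expansion model in the spirit of \cite{ADT,TY}, and then carry them over to the Gaussian channel.

\subsection{The Binary-Expansion Model}\label{sec:bands}
The levels $n_u$ cut $[0,\max_un_u]$ into intervals, called \emph{bands}. User $u$ \emph{sees} the band $I$ if $I\subseteq[0,n_u]$.

A band code of length $N$ is a fixed sequence of \emph{uses}, at most $N|I|+o(N)$ of which belong to band $I$. Each use has its own independent copy of the state $S$. It carries one bit to all active users that see its band. The bit is a function of $K$ source strings $\bb_1,\dots,\bb_K$ and of the states of earlier uses. In case (a) it may also depend on the current state.

The demands $(r_u)$ are \emph{deliverable} if there are band codes with the following property. From its received bits and the states, each user $u$ recovers its pair's source string without error on a set of positions that depends only on the states. With probability tending to one, this set has at least $Nr_u-o(N)$ elements. Partners need not recover the same positions.

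\begin{proposition}\label{prop:band}
In each of the cases (a), (b), (c), the demands of every $\bR\in\Rdl$ are deliverable.
\end{proposition}

For case (a), designate weak and strong users by their levels $n_k^-\le n_k^+$. Say that $c_k$ covers the points $(s,\ell)$ with $s_k=1$ and $0<\ell\le n_k^-$, and that $e_k$ covers those with $s_k=1$ and $n_k^-<\ell\le n_k^+$. Let $f(\mathcal A)$ be the measure of the set covered by $\mathcal A$, under the product of the state law and Lebesgue measure. Then $f(\T(\U))$ is the right side of \eqref{eq:a}. A greedy vector is realized by giving each use to the first stream that covers its state and band, and sending a new source bit of that stream's pair. Lemma~\ref{lem:split} and time sharing complete this case. The next two subsections treat cases (b) and (c).

\subsection{Two Pairs with Delayed State Information}
Put $\kappa_k:=p_\cup/p_k\ge1$ and $\zeta_u:=n_u-r_u/p_u\ge0$. For $u$ in pair 1 and $v$ in pair 2, the constraints \eqref{eq:b} become
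\begin{equation}\label{eq:slack}
\min(n_u,n_v)\le\zeta_v+\kappa_2\zeta_u,\qquad \min(n_u,n_v)\le\zeta_u+\kappa_1\zeta_v .
\end{equation}
Define the nondecreasing functions
\[
\bar\phi_1(\ell):=\min_{v\in\text{pair }2}\{\zeta_v+(\ell-n_v)^+\},\qquad
\bar\phi_2(\ell):=\min_{u\in\text{pair }1}\{\zeta_u+(\ell-n_u)^+\}.
\]
We have $\ell\le\min(n_u,n_v)+(\ell-n_u)^++(\ell-n_v)^+$. Together with \eqref{eq:slack}, this gives
\begin{equation}\label{eq:caps}
\ell\le\bar\phi_1(\ell)+\kappa_2\bar\phi_2(\ell),\qquad \ell\le\bar\phi_2(\ell)+\kappa_1\bar\phi_1(\ell).
\end{equation}

We construct nondecreasing functions $\phi_1,\phi_2,\chi$ on the endpoints of the bands, vanishing at $0$, such that
\begin{equation}\label{eq:inv}
\phi_1(\ell)+\phi_2(\ell)+\chi(\ell)=\ell,\qquad \phi_k\le\bar\phi_k,\qquad \chi\le(\kappa_k-1)\phi_k\quad(k=1,2).
\end{equation}
Suppose they are defined up to $\ell'$, and let $[\ell',\ell]$ be the next band. Distribute its width to $\phi_1$ and $\phi_2$ as far as the caps $\bar\phi_k(\ell)$ permit, and give the remainder to $\chi$. If $\chi$ does not grow, \eqref{eq:inv} persists. If it grows, both caps are attained, and \eqref{eq:inv} follows from \eqref{eq:caps}.

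The code uses the XOR retransmissions of \cite{GT}. Process the bands in increasing order of $\ell$. In each band, first make $N\Delta\phi_k$ \emph{fresh} uses for each pair $k$, and then $N\Delta\chi$ \emph{coded} uses, where $\Delta$ denotes the increment over the band.
\begin{itemize}
\item A fresh use for pair $k$ sends a new bit of $\bb_k$. If only the other pair is active, the bit joins queue $k$. This has probability $(\kappa_k-1)p_k$.
\item A coded use sends the XOR of the heads of the two queues, an empty queue contributing $0$. The head of queue $k$ is removed if $S_k=1$.
\end{itemize}
The queues are carried over from band to band. A user that sees the current band has seen all earlier bands. It thus knows every bit in the other pair's queue, and decodes the head of its own queue whenever it is active in a coded use.

Up to an endpoint $\ell$, queue $k$ has $N(\kappa_k-1)p_k\phi_k(\ell)+o(N)$ arrivals and $Np_k\chi(\ell)+o(N)$ opportunities for removal. By \eqref{eq:inv}, only $o(N)$ of the opportunities find it empty. So a user $u$ in pair 1 obtains distinct source bits at rate
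\[
p_1\big(\phi_1(n_u)+\chi(n_u)\big)=p_1\big(n_u-\phi_2(n_u)\big)\ge p_1(n_u-\zeta_u)=r_u .
\]
The same argument applies to pair 2. This proves Proposition~\ref{prop:band} in case (b).

\subsection{Three or More Pairs with Delayed State Information}
We treat pair $k$ as one receiver of level $n_k$ and demand $r_k$. There is a \emph{common} band of width $\nu_0$ seen by all pairs, a \emph{middle} band of width $\nu_2$ seen by pairs 1 and 2, and a \emph{private} band of width $\nu_1$ seen by pair 1. From $P_{s+j}=P_s+q^sP_j$ we get
\begin{equation}\label{eq:mono}
P_s/P_{s+j}\ \text{ is nondecreasing in $s$ and nonincreasing in $j$.}
\end{equation}

\begin{lemma}\label{lem:codes}
The following hold up to terms $o(N)$.
\begin{enumerate}
\item[(i)] Any $m$ pairs can obtain $N$ bits each from $N\tau_m$ uses of a band that they all see.
\item[(ii)] Pairs 1 and 2 and any $j\ge0$ other pairs can obtain $N$ bits each from $Na_2$ uses of the middle band and $N\tau_{j+1}$ uses of the common band.
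\end{enumerate}
\end{lemma}

Part (i) is known \cite{Wang,GGT}. We include a proof in the style of \cite{MAT}, because part (ii) modifies the code. The first step of part (ii) is the premixing known from two-receiver erasure channels \cite{WH,HSB}.

\begin{IEEEproof}
(i) For nonempty $D\subseteq[m]$, define $w_D$ and $t_D:=w_D/P_{m-|D|+1}$ recursively. Put $w_D=1$ if $|D|=1$. For $|E|\ge2$ put
\begin{equation}\label{eq:rec}
w_E:=\sum_{D:\,k\in D\subsetneq E}t_D\,p^{|E|-|D|}q^{m-|E|+1},
\end{equation}
which by symmetry does not depend on the choice of $k\in E$.

There is one phase for each $D$, in order of increasing size. Phase $D$ sends $Nt_D$ random binary linear combinations of a word $M_D$ of $Nw_D$ bits. The word $M_{\{k\}}$ consists of source bits of pair $k$. The other words are formed as follows. For $E\supsetneq D$, consider the bits sent in phase $D$ at which the set of active pairs in $[m]\setminus D$ was exactly $E\setminus D$. Let $V_{D,E}$ consist of $Nt_Dp^{|E|-|D|}q^{m-|E|+1}$ random combinations of these bits. Every pair in $E\setminus D$ knows $V_{D,E}$. Every pair in $D$ missed a fraction $q$ of these bits, and can recover them from $V_{D,E}$. Let $M_E$ consist of $Nw_E$ random combinations of all the $V_{D,E}$ with $\emptyset\ne D\subsetneq E$.

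By downward induction on $|D|$, each $k\in D$ decodes $M_D$. Indeed, let $E\supsetneq D$. By \eqref{eq:rec}, the pieces $V_{D',E}$ unknown to $k$ have total length $Nw_E$, so $k$ obtains them from $M_E$. It then knows every bit of phase $D$ that reached either $k$ or a pair outside $D$. There are $Nt_DP_{m-|D|+1}=Nw_D$ such bits, and they determine $M_D$.

Only finitely many random linear systems occur. Enlarge the lengths successively by suitable multiples of $N^{2/3}$. Then all the systems have full column rank with probability tending to one. This event depends only on the states and the coefficients, and we fix good coefficients.

To count the uses, take $A\subseteq[m]$ and $k\notin A$. Sum $w_E$ over the sets $E$ that contain $k$ and avoid $A$. By \eqref{eq:rec} and the binomial theorem,
\[
\sum_Dt_D\big(1-q^{m-|D|+1}\big)=1+\sum_Dt_D\big(q^{|A|+1}-q^{m-|D|+1}\big),
\]
where both sums run over the same family of sets. So the sum of $t_D$ over this family is $a_{|A|+1}$. Taking $A=\{1,\dots,k-1\}$ and summing over $k$ shows that all the $t_D$ add up to $\tau_m$.

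(ii) In each of the $Na_2$ uses of the middle band, send the XOR of a new bit of $\bb_1$ and a new bit of $\bb_2$. In $N+o(N)$ of these uses at least one of the two pairs is active. For each such use, record the bit of $\bb_2$ if pair 1 was active and pair 2 was not, and record the bit of $\bb_1$ otherwise. Call the resulting word $M$. Once pairs 1 and 2 both know $M$, each knows its own bit from every such use.

Now run the code of part (i) on the common band, with $m=j+2$ and $M_{\{1\}}=M_{\{2\}}=M$. The two words are equal, so the same transmissions can serve as both phase $\{1\}$ and phase $\{2\}$. The failure probability of each linear system is unchanged, and the union bound needs no independence between the systems. We save $Nt_{\{1\}}=Na_m$ uses, which leaves $N\tau_{j+1}$.
\end{IEEEproof}

Assume now \eqref{eq:c}. The private band delivers rate $p\nu_1$ to pair 1, so it remains to deliver the reduced demands. Cut the $h$-axis into the finitely many intervals on which $\{k:x_k>h\}$ is constant. For each interval, the pairs in this set must each receive a rate equal to its length. With $i=i(h)$ and $j=j(h)$, Lemma~\ref{lem:codes} offers the following (common, middle) widths per unit length:
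\[
(\tau_{i+j},\,0),\qquad(\tau_j,\,\tau_i),\qquad\text{and, if }i=2,\quad(\tau_{j+1},\,a_2).
\]
At prices $(1,\lambda)$ with $\lambda\ge0$, the cheapest option costs exactly $F_\lambda(i,j)$. This is clear for $i\le1$. For $i=2$ it holds because, by \eqref{eq:mono}, $\lambda a_1<a_{j+1}$ implies $\lambda a_2<a_{j+2}$.

Let $\mathcal P$ be the set of width pairs that dominate the total requirement of some time sharing of these options. It is a closed convex set, and it is closed under increasing either coordinate. If $(\nu_0,\nu_2)\notin\mathcal P$, some nonnegative prices make $(\nu_0,\nu_2)$ strictly cheaper than every point of $\mathcal P$. The price of the common band is not zero, because $\mathcal P$ contains a point with zero middle width. Hence $\nu_0+\lambda\nu_2<\Psi_\lambda(r)$ for some $\lambda\ge0$. Since $\Psi_\lambda=\Psi_1$ for $\lambda\ge1$, this contradicts \eqref{eq:c}. The proof of Proposition~\ref{prop:band} is complete.

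\subsection{Bounded-Gap Achievement in the Gaussian Channel}
\begin{proposition}\label{prop:gauss}
Suppose that $(r_u)$ is deliverable and that the relay knows labels as in Proposition~\ref{prop:ul}. Then, over the Gaussian downlink, all users $u$ can decode their partners' messages of rates $(r_u-1.6)^+$ with vanishing error probability.
\end{proposition}

Lifting a code from a discrete model at a bounded loss is an idea of \cite{AK}, and decoding jointly with side information is as in \cite{Tuncel}. Here the receivers do not decode individual retransmissions. They remove the noise once, by list decoding.

\begin{IEEEproof}
To each possible value of $\Sigma_k$ assign an independent string of fair bits, known to all terminals. The string of the true label supplies the source bits of pair $k$. Fix a band code of large length $N$, and let $T$ be its number of uses.

\emph{Modulation.} Group the slots into frames of length $N'$. In each slot, the real and the imaginary part of $X_\Rl$ each have the form $\sqrt6(\omega-\frac12)$ with $\omega\in[0,1]$. In slot $t$ of a frame, put
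\[
d_t(\ell):=\lfloor\ell/2+(t-1)/N'\rfloor,
\]
and assign the binary digits $d_t(\ell')+1,\dots,d_t(\ell)$ of each $\omega$ to the band $[\ell',\ell]$. By Hermite's identity, $\sum_td_t(\ell)=\lfloor N'\ell/2\rfloor$. So for a suitable $N'=N+o(N)$, a frame has a separate digit in the correct band for each of the $T$ uses.

We run $M$ copies of the band code on disjoint parts of the source strings. Use number $l$ of copy $c$ is placed in frame $c+l$. The uses of one copy then have independent states and occur in the correct order. The block has $L=(M+T)N'$ slots. Copies that are more than $T$ apart have independent states. Hence, if $N$ is large and $M\to\infty$, the law of large numbers shows that user $u$ would recover at least $L(r_u-0.001)$ source bits with probability tending to one, if it knew the first $d_t(n_u)$ digits in its active slots.

Before transmission, every digit of $\omega$, used or not, is XORed with an independent fair bit known to all terminals. The variables $\omega$ are then i.i.d.\ uniform and independent of the states, and $\E|X_\Rl|^2=1$.

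\emph{The list.} Fix a user, with SNR $\gamma$ and level $n$. In an active slot each real dimension gives, after rotation and scaling,
\[
Y=\sqrt{12\gamma}\,(\omega-\tfrac12)+Z,\qquad Z\sim\mathcal N(0,1).
\]
Let $D$ consist of the first $d=d_t(n)$ digits of $\omega$. The entropy power inequality gives $h(Y)\ge\frac12\log(12\gamma+2\pi e)$. The variance bound gives $h(Y|D)\le\frac12\log(2\pi e(1+\gamma4^{-d}))$. With $\epsilon_t:=d-n/2$,
\[
2H(D|Y)\le\log\frac{2\pi e(4^d+\gamma)}{12\gamma+2\pi e}
\le\log\frac{\pi e}{6}+\log(1+4^{\epsilon_t})
\le\log\frac{\pi e}{6}+1+\epsilon_t+\frac{\ln2}{2}\epsilon_t^2 .
\]
The last step uses $\ln\cosh x\le x^2/2$. Over a frame, $\epsilon_t$ has mean in $(-1/N',0]$ and variance at most $1/4$. The conditional entropy per slot is thus at most
\[
\log\frac{\pi e}{6}+1+\frac{\ln2}{8}+O(1/N')<1.597
\]
for large $N$. The user lists all digit sequences for its active slots whose posterior probability, under this memoryless law, is at least $2^{-1.598L}$. The list has at most $2^{1.598L}$ entries. By the law of large numbers it contains the true sequence with probability tending to one.

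\emph{Decoding.} For each entry, the user removes the added bits and runs the band decoders. This yields a candidate for the source bits on a set of positions determined by the states. The user accepts a non-void message of its partner if the string of the resulting label agrees there with some candidate.

The true message is accepted with probability tending to one. A wrong message gives a different label, whose string is independent of the list and of the states. If $r_u>1.6$, the probability that a wrong message is accepted is therefore at most
\[
2^{L(r_u-1.6)}\,2^{1.598L}\,2^{-L(r_u-0.001)}+o(1)\to0 .
\]
If $r_u\le1.6$, there is nothing to decode.
\end{IEEEproof}

\appendix
Throughout, $\bR\in\mathscr C$, and the end users may have instantaneous state information.

\subsection{Proof of the outer bound for the uplink and for case (a)}
For $\Gamma,Q\ge0$, the inequality $\log Q\le Q(\log e)/e$ gives
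\begin{equation}\label{eq:power}
\C(\Gamma Q)\le\C(\Gamma)+(\log Q)^+\le\C(\Gamma)+0.54\,Q .
\end{equation}

\emph{Uplink.} Let $\U$ be a selection. Let $G$ consist of $S^N$, the messages of the users outside $\U$, and the noise sequences of all end users. The pair $(G,Y_\Rl^{t-1})$ determines the outputs of all end users up to time $t$, and the inputs at time $t$ of the users outside $\U$. The partners of the users in $\U$ lie outside $\U$. So Fano's inequality gives
\[
N\sum_{u\in\U}R_u-o(N)\le I(W_\U;Y_\Rl^N|G)
\le\sum_t\Big[h\Big(\sum_{u\in\U}h_{\Rl u}S_u[t]X_u[t]+Z_\Rl[t]\,\Big|\,S[t]\Big)-\log\pi e\Big].
\]
Let $Q_t(s):=\sum_{u\in\U}\E[\,|X_u[t]|^2\mid S[t]=s\,]$. By the Cauchy--Schwarz inequality, the $t$-th term is at most $\E\,\C(Q_t(S)\sum_{u\in\U}S_ug_u)$. The time average of $\E Q_t(S)$ is at most $|\U|$. By \eqref{eq:power}, inequality \eqref{eq:ul} holds with $0.54|\U|$ added to its right side.

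Apply this to the subselection $\{u\in\U:R_u>\delta\}$. The right side of \eqref{eq:ul} is monotone in $\U$, so $\bR\ominus\delta\in\Rul$ for every $\delta\ge0.54$.

\emph{Downlink, case (a).} Let the users of a selection $\U$ pool their outputs. Give them $S^N$ and all messages that none of them wants, which include their own messages. Let $Q_t(s):=\E[\,|X_\Rl[t]|^2\mid S[t]=s\,]$. Fano's inequality and the Gaussian maximum entropy bound give
\[
N\sum_{u\in\U}r_u-o(N)\le\sum_t\E\,\C\Big(Q_t(S)\sum_{u\in\U}S_u\gamma_u\Big)
\le\sum_t\E\,\C\Big(|\U|\,Q_t(S)\max_{u\in\U}S_u\gamma_u\Big).
\]
By \eqref{eq:power}, inequality \eqref{eq:a} holds with $0.54|\U|$ added to its right side. Passing to subselections as before gives $\bR\ominus0.54\in\Rdl$.

\subsection{An outer bound for delayed state information}
Giving some receivers' outputs and messages to another receiver is the classical genie for feedback converses \cite{OL,Wang,GGT}. We keep one auxiliary quantity for each set of receivers, shared by all orders in which that set occurs.

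\begin{lemma}\label{lem:outer}
Let the relay have delayed state information. Choose one user from each pair, and call these users $1,\dots,K$. Let $\emptyset\ne\B\subseteq[K]$, and put $r_k':=r_k1\{k\in\B\}$ and $n_k':=n_k+\log|\B|$. Form bands $I$ from the levels $n_k'$. Let $\pi_I(A)$ be the probability that some user in $A$ is active and sees $I$. Then there are nondecreasing set functions $f_I:2^{[K]}\to[0,|I|]$ such that, for all $A$ and $k\notin A$,
\begin{equation}\label{eq:edge}
r_k'\le\sum_I\pi_I(A\cup k)\,\big(f_I(A\cup k)-f_I(A)\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $M_A$ consist of all messages except those wanted by the users in $\B\setminus A$. Put $G_A[t]:=(M_A,Y_{A\cap\B}^{t-1},S^{t-1})$, which grows with $A$. Let $Y^{(\ell)}[t]$ be an auxiliary observation of $X_\Rl[t]$ in independent Gaussian noise at SNR $2^\ell-1$. Define
\[
J_A(\ell):=\frac1N\sum_tI\big(X_\Rl[t];Y^{(\ell)}[t]\,\big|\,G_A[t]\big).
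\]
For $\ell'<\ell$, take $Y^{(\ell')}$ to be a degraded version of $Y^{(\ell)}$. Then $J_A(\ell)-J_A(\ell')$ is the time average of
\[
I\big(X_\Rl;Y^{(\ell)}\big|Y^{(\ell')},G_A\big)=h\big(Y^{(\ell)}\big|Y^{(\ell')},G_A\big)-h\big(Y^{(\ell)}\big|Y^{(\ell')},X_\Rl\big).
\]
This increment is nonnegative, and it is nonincreasing in $A$. It is also at most $\ell-\ell'$. To see this, drop $G_A$ and bound the first entropy by the error of the linear estimator that is optimal for a $\mathcal{CN}(0,1)$ input. Jensen's inequality and the power constraint then bound the average by its value for that input, which is $\ell-\ell'$.

For $I=[\ell',\ell]$, the function $f_I(A):=|I|-J_A(\ell)+J_A(\ell')$ is therefore nondecreasing with values in $[0,|I|]$. This already gives \eqref{eq:edge} for $k\notin\B$.

Let $k\in\B\setminus A$ and $A':=(A\cup k)\cap\B$. The own message of user $k$ is part of $M_A$. The state $S[t]$ is independent of the messages, the past outputs and states, and $X_\Rl[t]$, taken together. Fano's inequality, the chain rule and the removal of conditioning give
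\begin{align*}
Nr_k-o(N)&\le I\big(W_{\bar k};Y_{A'}^N,S^N\,\big|\,M_A\big)\\
&\le\sum_t\Big[h\big(Y_{A'}[t]\,\big|\,S[t],G_A[t]\big)-h\big(Y_{A'}[t]\,\big|\,S[t],G_{A\cup k}[t]\big)\Big]\\
&=N\,\E\big[J_A(\ell(S))-J_{A\cup k}(\ell(S))\big].
\end{align*}
Here $\ell(s):=\C(\sum_{l\in A'}s_l\gamma_l)$, and the last step holds because maximal ratio combining is a sufficient statistic.

The function $J_A-J_{A\cup k}$ is nondecreasing and vanishes at $0$. Moreover $\ell(s)\le\max_{l\in A\cup k}s_ln_l'$. Replacing $\ell(s)$ by this maximum and summing over bands yields \eqref{eq:edge} up to $o(1)$. Finally, pass to a subsequence of codes along which the bounded numbers $f_I(A)$ converge.
\end{IEEEproof}

\subsection{Proof of the outer bound for case (b)}
Apply Lemma~\ref{lem:outer} to users $u,v$ in different pairs, with $\B=\{u,v\}$. Let $\Phi$ be the sum of $f_I(\{u\})$ over the bands seen by $u$, so that $\Phi\le n_u+1$. Inequality \eqref{eq:edge} for $(A,k)=(\emptyset,u)$ and $(\{u\},v)$ gives
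\[
r_u\le p_u\Phi,\qquad r_v\le p_\cup(n_u+1-\Phi)+p_v(n_v-n_u)^+ .
\]
Hence $(r_u-1)^+\le p_un_u$, and
\[
\frac{p_\cup}{p_u}(r_u-1)+r_v\le p_\cup n_u+p_v(n_v-n_u)^+ .
\]
If $r_u\ge1$, this implies the second constraint of \eqref{eq:b} for $\bR\ominus1$. If $r_u<1$, that constraint follows from $(r_v-1)^+\le p_vn_v$. Thus $\bR\ominus1\in\Rdl$.

\subsection{Proof of the outer bound for case (c)}
Since $\bR$ is ordered, we can choose from pair $k$ a user with level $n_k$ and demand $r_k$. Let $\delta=\log3$, $\B:=\{k:r_k>\delta\}$ and $m:=|\B|$. If $m=0$, there is nothing to prove. Otherwise Lemma~\ref{lem:outer} gives nonnegative nondecreasing functions $f_0,f_2,f_1$, bounded by $\nu_0+\log m$, $\nu_2$, $\nu_1$ respectively, such that
\begin{equation}\label{eq:edgec}
r_k'\le P_{|A|+1}\,\Delta f_0+P_{|(A\cup k)\cap\{1,2\}|}\,\Delta f_2+p\,1\{1\in A\cup k\}\,\Delta f_1 .
\end{equation}
Here $\Delta f:=f(A\cup k)-f(A)$. Fix $\lambda\in[0,1]$. Steps 1--3 prove
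\begin{equation}\label{eq:claim}
\Psi_\lambda(r')\le\nu_0+\log m+\lambda\nu_2,
\end{equation}
and Step 4 removes the term $\log m$. The reduced demands and the counts $i(h),j(h)$ below are those of $r'$.

\emph{Step 1: a random order.}
Sort pairs 1 and 2 so that their reduced demands are $z_1\ge z_2$. Sort the other pairs so that theirs are $y_1\ge\dots\ge y_{K-2}$.

Consider the grid of nodes $(i,j)$ with rows $0\le i\le2$ and columns $0\le j\le K-1$. Let $A(i,j)$ consist of the first $i$ pairs of the first list and the first $\min(j,K-2)$ pairs of the second. For $(i,j)\ne(0,0)$ define
\[
\alpha(i,j):=a_{i+j}\,1\{j\le K-2\},\qquad d(i,j):=P_i\,\alpha(i,j).
\]
By \eqref{eq:mono}, $d$ is nondecreasing in $i$ and nonincreasing in $j$. In rows 1 and 2, extend $\alpha$ and $d$ to real $j$ by linear interpolation.

For $s=1,2$, put $\xi_s:=K-1$ if $z_s=0$. Otherwise let $\xi_s$ be the least $\xi\in[j(z_s),K-1]$ with $d(s,\xi)\le\lambda$. Since $j(z_1)\le j(z_2)$ and $d(1,\cdot)\le d(2,\cdot)$, we have $\xi_1\le\xi_2$. Let $\Theta$ be uniform on $[0,1)$, and put $L_s:=\lfloor\xi_s+\Theta\rfloor$. Then $L_1\le L_2$ and
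\begin{equation}\label{eq:means}
\E\,d(s,L_s)\le\lambda,\qquad
\bar\alpha_s:=\E\,\alpha(s,L_s)=
\begin{cases}\min\{a_{j(z_s)+s},\lambda a_s\},&z_s>0,\\0,&z_s=0.\end{cases}
\end{equation}

Follow the monotone path from $(0,0)$ to $(2,K-1)$ that enters row $s$ at column $L_s$. Give each step the weight $\alpha$ of the node that it enters. Each step of positive weight adds one pair to $A(i,j)$. Multiply \eqref{eq:edgec} for that step by its weight, and sum over these steps.

The terms in $f_0$ telescope to at most $\nu_0+\log m$. The weights are nonincreasing along the path. So the terms in $f_1$ total at most $p\nu_1$ times the weight of the step that adds pair 1. Moving this amount to the left replaces $r_1'$ by its reduced demand, because that weight is zero when the reduced demand is zero. We obtain
\begin{equation}\label{eq:path}
\Lambda\le\nu_0+\log m+\sum_{\text{steps}}d(\text{node entered})\,\Delta f_2,
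\end{equation}
where $\Lambda$ is the weighted sum of the reduced demands along the path.

\emph{Step 2: the middle band.}
Let $j_0:=\lfloor\xi_2\rfloor$, so that $L_2\in\{j_0,j_0+1\}$. The number $\theta:=f_2(A(1,j_0))$ is not random. Write
\[
f_2=\min(f_2,\theta)+(f_2-\theta)^+ .
\]
The path passes through $(1,L_2)$, where $f_2\ge\theta$. So the first part increases only at nodes in row 0 or row 1. At such nodes of the path, $d\le d(1,L_1)$. The second part increases only at nodes in row 2 or in a column $j\ge j_0+1$. Such nodes of the path have column at least $L_2$, so there $d\le d(2,L_2)$. The sum in \eqref{eq:path} is therefore at most
\[
\theta\,d(1,L_1)+(\nu_2-\theta)\,d(2,L_2).
\]
By \eqref{eq:means}, its expectation is at most $\lambda\nu_2$.

\emph{Step 3: the mean of $\Lambda$.}
The weight of $z_s$ is $\alpha(s,L_s)$. The weight of $y_l$ is $a_l-\sum_{s:L_s<l}(a_{l+s-1}-a_{l+s})$. Writing $y_l=\int_0^\infty1\{l\le j(h)\}\,dh$ and telescoping in $l$, we get
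\[
\Lambda=\int_0^\infty\tau_{j(h)}\,dh+\sum_{s=1}^2\Phi_s\big(\alpha(s,L_s)\big),\qquad
\Phi_s(c):=cz_s-\int_0^\infty\big(c-a_{j(h)+s}\big)^+dh,
\]
where $0\le c\le a_s$. The function $\Phi_s$ is affine between consecutive values $\alpha(s,j+1)$ and $\alpha(s,j)$. Since $L_s$ takes at most two consecutive values, $\E\,\Phi_s(\alpha(s,L_s))=\Phi_s(\bar\alpha_s)$.

For $h\ge z_s$ we have $a_{j(h)+s}\ge a_{j(z_s)+s}\ge\bar\alpha_s$. For $h<z_s$ we have $a_{j(h)+s}\le a_{j(z_s)+s}$. So \eqref{eq:means} gives
\[
\Phi_s(\bar\alpha_s)=\int_0^{z_s}\min\{a_{j(h)+s},\bar\alpha_s\}\,dh=\int_0^{z_s}\min\{a_{j(h)+s},\lambda a_s\}\,dh .
\]
Thus $\E\Lambda=\Psi_\lambda(r')$. Taking expectations in \eqref{eq:path} proves \eqref{eq:claim}.

\emph{Step 4: a gap independent of $K$.}
The demands of $\bR\ominus\delta$ are $r_k'':=(r_k'-\delta)^+$. Their reduced demands are likewise those of $r'$, lowered by $\delta$ and truncated at zero. Hence
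\[
\Psi_\lambda(r'')=\Psi_\lambda(r')-\int_0^\delta F_\lambda\big(i(h),j(h)\big)\,dh .
\]
Let $j_*:=|\B\setminus\{1,2\}|$, so that $m\le j_*+2$.

Suppose $j_*\ge1$. Then $j(h)=j_*$ on $[0,\delta)$, and the integrand is at least $\tau_{j_*}\ge j_*$. The integral is at least $j_*\log3\ge\log(j_*+2)\ge\log m$. So \eqref{eq:claim} gives \eqref{eq:c} for $r''$.

Suppose $j_*=0$. Then $\Psi_\lambda(r'')=\lambda\Psi_1(r'')$, so it suffices to check $\lambda=1$. If all reduced demands of $r''$ are zero, \eqref{eq:c} is trivial. Otherwise $i(h)\ge1$ on $[0,\delta)$, and the integral is at least $\delta\ge\log m$. Again \eqref{eq:claim} gives \eqref{eq:c}.

Hence $\bR\ominus\log3\in\Rdl$, which completes the proof of Theorem~\ref{thm:main}.

\end{document}
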